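# Structure Regularization for Correctly Specified Models: Dominance and Separations

Claude

*Autonomous unpublished manuscript*

## Abstract

Structure regularization trains a conditional random field (CRF) on pieces of the training samples and tests it on whole samples. We ask whether it can beat exact likelihood training when the CRF is correct. For hidden Markov fields, we show that it can. Cutting a chain into segments, a tree into subtrees, or any graph into cliques never increases the asymptotic covariance of the observation weights, and finer cuts are at least as good. The gain can be arbitrarily large. On Gaussian chains, cutting divides the variance, in all directions but one, by exactly the factor by which context divides the Bayes squared error. No weight penalty, convex or not, gives such a gain uniformly near the true parameter. There is also a finite-sample separation: with $d$ features and tags that change with probability $\delta$, cut training needs $O(d)$ tokens to estimate the observation weights, while the exact likelihood needs $\Omega(d/\delta)$ tokens to have a maximizer.

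## 1 Introduction

CRFs are normally trained by maximizing the conditional likelihood of whole samples. When the model is correct, this *exact training* is treated as the statistical standard, and objectives built from parts of a sample are treated as approximations to it. Sun [1] proposed *structure regularization*, which cuts each training sample into $\alpha$ mini-samples, and found that it improves accuracy even on chains, where exact training is easy. Similar gains have been reported for piecewise and separate training [2, 3]. The usual explanation is overfitting, and [1] supports it with a generalization bound that decreases with $\alpha$. However, upper bounds of this kind, including the later ones in [4, 5], cannot show that one estimator is better than another.

We ask a more direct question. *If the CRF is correct, can deleting edges from the training samples still give a better estimator, and could a weight penalty have done the same?*

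The answers are yes and no, for the following reason. A CRF learns from a token only to the extent that it is unsure of the tag. Context removes this uncertainty, and cutting restores it. If the observations are independent given the tags, then cutting causes no asymptotic bias, and the information in different pieces adds up. This does not contradict the efficiency of conditional maximum likelihood, which holds when the law of the observations is unrestricted. Cutting exploits conditional independence without modeling the observations.

The closest comparison of structured estimators is by Liang and Jordan [6]. For correct models, they show that generative training is at least as efficient as exact conditional training, which is at least as efficient as pseudolikelihood. For block pseudolikelihoods, larger blocks are typically better [7]. Those objectives condition on what lies outside a block. A mini-sample discards it, and we show that this reverses the order. That marginals of a Markov field can be fitted locally is known [8, 9], and our condition on pieces is the collapsibility condition of [8].

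The mechanism has precedents for a single label. Logistic regression loses efficiency as the classes separate [10], and omitting a conditionally independent covariate can increase its precision [11, 12]. It is also efficient under case-control sampling [13, 14], from which the single-token case of our first theorem can be derived. Training on single tokens is familiar from hybrid speech recognition [15]. Wager et al. [16] explain dropout as training on harder examples, and Candès and Sur [17] determine when the logistic likelihood has a maximizer.

We know of no earlier proof that decomposed training dominates exact CRF training. We make two contributions:

- On general graphs, we prove dominance for fixed and random decompositions, monotonicity under refinement, and a bound on the resulting risk in terms of the Bayes error. We also prove a lower bound for arbitrary weight penalties.
- On Gaussian chains, we compute the gain of the algorithm of [1] exactly and prove a finite-sample separation. We also show that with dependent observations, an intermediate piece size can beat both extremes by unbounded factors.

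## 2 Structure Regularization for Correct Models

We define the model and the estimators, and then compare their variances and risks. All proofs are collected in Section 4.

### 2.1 Settings

Fix a connected graph on $V=\{1,\dots,n\}$. Vertex $v$ carries an observation $x_v$, a tag $y_v$ from a finite set, and features $\phi_v(x_v,y_v)\in\mathbb R^d$. For $A\subseteq V$, put $T_A=\sum_{v\in A}\phi_v(x_v,y_v)$. Let $\mathcal G_A$ be the space of *tag potentials* on $A$, that is, sums of functions of $y_Q$ over cliques $Q\subseteq A$. The CRF on $A$ is

$$p_{w,g}(y_A\mid x_A)\propto\exp\{\langle w,T_A\rangle+g(y_A)\},\qquad w\in\mathbb R^d,\ g\in\mathcal G_A .$$

We call $w$ the *observation weights*. Counting $g$ modulo constants, the CRF on $V$ has a parameter $\theta=(w,g)$ of dimension $D=d+d_0$.

The training set consists of $m$ independent samples from the hidden Markov field

$$P_\theta(dx,y)\propto\exp\{\langle w,T_V\rangle+g(y)\}\prod_v\nu_v(dx_v) \tag{1}$$

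at $\theta=\theta^*$. The measures $\nu_v$ are arbitrary and unknown. Thus the tags form a Markov field, the observations are independent given the tags, and the CRF is correct. We assume that each $\max_c|\phi_v(x_v,c)|$ has a finite exponential moment, and that the Fisher information $\mathcal I$ of the CRF at $\theta^*$ is nonsingular.

The excess log loss on a whole test sample is

$$\mathcal E_\theta(\hat\theta)=\mathbb E_{(x,y)\sim P_\theta}\log\frac{p_\theta(y\mid x)}{p_{\hat\theta}(y\mid x)} .$$

We set it to $\infty$ if the estimator does not exist.

**Definition 1 (Effective dimension).** The effective dimension of an estimator and its local worst-case version are

$$\mathrm{df}=\lim_{R\to\infty}\liminf_{m\to\infty}\mathbb E_{\theta^*}\big[2m\mathcal E_{\theta^*}(\hat\theta)\wedge R\big],$$

$$\overline{\mathrm{df}}=\lim_{R\to\infty}\liminf_{m\to\infty}\sup_{|\theta-\theta^*|\le R/\sqrt m}\mathbb E_{\theta}\big[2m\mathcal E_{\theta}(\hat\theta)\wedge R\big].$$

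Exact training has $\mathrm{df}=\overline{\mathrm{df}}=D$, which is the classical excess risk $D/(2m)$.

### 2.2 Cut Training

**Definition 2 (Admissible piece).** A connected set $A\subseteq V$ is admissible if, for every component $C$ of $V\setminus A$, the set $\partial C$ of vertices of $A$ adjacent to $C$ is a clique.

Examples are the segments of a chain of any Markov order, the subtrees of a tree, and the cliques of any graph.

**Definition 3 (Cut training).** A decomposition $\mathcal P$ is a partition of $V$ into admissible pieces, possibly random but independent of the data. Let $\pi_A=\mathbb P(A\in\mathcal P)$. Cut training obtains $\hat w$ by minimizing

$$-\sum_{A}\pi_A\sum_{i=1}^m\log p_{w,g_A}(y_{i,A}\mid x_{i,A}) \tag{2}$$

over $w$ and the potentials $g_A\in\mathcal G_A$. It then fits the $d_0$ parameters of $g$ by maximum likelihood on whole samples, with $w=\hat w$ held fixed.

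The average over cuts in (2) reflects that the algorithm of [1] redraws its cuts in every epoch. That algorithm also shares tag parameters between pieces and has no final fit. We treat sharing in Corollary 5, and both differences in Section 3. Exact training is the case $\mathcal P=\{V\}$. The partition into single vertices is the *complete* decomposition.

### 2.3 Reduction of Variance

Let $\mathcal N_A$ be the closed subspace of $L^2(P_{\theta^*})$ consisting of the sums $f(x_A)+g(y_A)$ with $g\in\mathcal G_A$. Projecting each coordinate, define

$$r_A=T_A-\mathrm{Proj}_{\mathcal N_A}T_A,\qquad I_A=\mathbb E\,r_Ar_A^\top,\qquad r=\sum_A\pi_Ar_A .$$

Here $r_A$ and $I_A$ are the usual efficient score and information for $w$ in the CRF on $A$ [18]. Exact training estimates $w$ with asymptotic covariance $I_V^{-1}$.

**Theorem 4 (Variance vs. decomposition).** For every decomposition, $\sqrt m(\hat w-w^*)\Rightarrow N(0,\Sigma_{\mathcal P})$, where

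$$\Sigma_{\mathcal P}\preceq\Big(\sum_A\pi_AI_A\Big)^{-1}\preceq I_V^{-1}. \tag{3}$$

If $\mathcal P$ is nonrandom, the first inequality is an equality, and the following also hold.

(a) If $\mathcal P$ refines a nonrandom decomposition $\mathcal Q$, then $\Sigma_{\mathcal P}\preceq\Sigma_{\mathcal Q}$.

(b) We have $\Sigma_{\mathcal P}^{-1}-I_V\succeq\mathrm{Cov}(\mathbb E[r\mid x])$. Moreover, $\Sigma_{\mathcal P}=I_V^{-1}$ if and only if $\mathbb E[r\mid x]=0$.

Each $r_A$ is unpredictable from $x_A$. By (b), cutting gives a strict gain exactly when the whole input helps to predict the sum of these residuals.

Now suppose the data come from a stationary first-order hidden Markov chain, with the same features at every position. The *shared model* uses one potential $a(y_{\mathrm{first}})+\sum_tb(y_t,y_{t+1})$ on all segments, including $V$. Let $\Sigma_{\mathrm{cut}}$ and $\Sigma_{\mathrm{exact}}$ be the asymptotic covariances of $\hat w$ in this model.

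**Corollary 5 (Shared tag parameters).**

(a) If all pieces have length 1 or 2, and every edge is kept with the same probability, then $\Sigma_{\mathrm{cut}}\preceq\Sigma_{\mathrm{exact}}$.

(b) If all pieces have a fixed length $k$, then $\Sigma_{\mathrm{cut}}\preceq(1+O(n^{-1/2}))\Sigma_{\mathrm{exact}}$, with a constant independent of $n$.

### 2.4 Reduction of Excess Risk

**Theorem 6 (Risk vs. decomposition).**

(a) Cut training has

$$\mathrm{df}=\overline{\mathrm{df}}=d_0+\mathrm{tr}(I_V\Sigma_{\mathcal P})\le D .$$

(b) Suppose that, for all $u,v,c$, the law of $\langle u,\phi_v(x_v,c)\rangle$ given $y_v=c$ is sub-Gaussian about its mean, with variance proxy $\kappa\,u^\top I_{\{v\}}u$. Suppose also that, for every piece $B$ of some nonrandom decomposition, $y_B$ can be decoded from $x_B$ with error probability at most $\varepsilon\in(0,1]$. Then complete decomposition has

$$\overline{\mathrm{df}}\le d_0+8\kappa\,\varepsilon\ln(e/\varepsilon)\,d .$$

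The constant $\kappa$ depends only on the laws of single tokens, while $\varepsilon$ benefits from context. So when context makes decoding easy, the observation weights cost only a small fraction of what they cost under exact training.

### 2.5 Comparison with Weight Regularization

A *weight penalty* is any function $\Omega:\mathbb R^D\to\mathbb R\cup\{\infty\}$ added to the exact negative log-likelihood. It may depend on $m$ and on $P_{\theta^*}$, but not on the training set. It need not be convex or continuous. Tuning over a grid of strengths amounts to choosing among several penalties.

**Theorem 7 (Risk vs. weight regularization).** Fix $L$. For each $m$, take any $L$ weight penalties and let $\hat\theta$ be one of the $L$ penalized minimizers. The choice may use both the data and the true parameter. Then

$$\overline{\mathrm{df}}\ \ge\ D\,L^{-2/D}\ \ge\ D-2\ln L .$$

The same holds when $g$ is restricted to a linear subspace containing $g^*$, with $D$ the resulting number of parameters.

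A penalty can of course help at particular parameter values. The gain in Theorem 6 holds throughout the neighborhood. By Theorem 7, reducing $\overline{\mathrm{df}}$ by a constant factor would take an oracle choice among exponentially many penalties.

## 3 Solvable Tasks

We report no experiments. Instead, we analyze two tasks on which the gain can be computed.

### 3.1 Tasks

**Gaussian chain.** The tags form a stationary Markov chain on $\{-1,1\}$ that changes with probability $\delta\in(0,1/2]$. Given the tags, the observations are independent, with $x_v\sim N(y_v\mu,\mathrm{Id}_d)$ and $\mu\ne0$.

**Chain with offsets.** This is the same task, except that the component of $x_v$ orthogonal to $\mu$ is drawn once per sample and repeated at every position, like a sensor offset. It violates the conditional independence in (1).

In both tasks, the CRF

$$p_{w,J}(y\mid x)\propto\exp\Big\{J\sum_t y_ty_{t+1}+\sum_ty_t\langle w,x_t\rangle\Big\}$$

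is correct on every segment, with $w=\mu$ and $J=\frac12\ln\frac{1-\delta}{\delta}$. It has $D=d+1$ parameters.

### 3.2 Training Settings

As in [1], we minimize (2) with a single pair $(w,J)$ and use the result unchanged on whole test samples. There is no weight penalty. Except in Theorem 9(b), we assume that a piece of length at least 2 has positive probability, so that $J$ is estimated. Put

$$e_v^A=y_v-\mathbb E[y_v\mid x_A],\qquad \mathrm{mmse}_{\mathcal P}=\frac1n\sum_A\pi_A\sum_{v\in A}\mathbb E(e_v^A)^2 ,$$

and write $\mathrm{mmse}_V$ for the uncut value.

Let $M(\gamma)$ be the minimum mean squared error for a uniform sign $y$ given $\sqrt\gamma\,y+Z$, where $Z\sim N(0,1)$. A change of measure gives

$$M(\gamma)=\mathbb E\,\mathrm{sech}^2(\gamma+\sqrt\gamma Z)=e^{-\gamma/2}\,\mathbb E\,\mathrm{sech}(\sqrt\gamma Z). \tag{4}$$

### 3.3 Results

**Theorem 8 (Gain vs. value of context).** On the Gaussian chain,

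$$\mathrm{df}=\overline{\mathrm{df}}=c_0+(d-1)\rho,\qquad \rho\le\frac{\mathrm{mmse}_V}{\mathrm{mmse}_{\mathcal P}},$$

with equality for nonrandom $\mathcal P$. The constant $c_0$ depends only on $n$, $\delta$, $|\mu|$ and $\mathcal P$. If $|\mu|=1$, $n\ge2\ln(1/\delta)$, and all pieces have length at most $k$, then $\rho\le C_k\,\delta\ln(1/\delta)$.

The number $\rho$ is the ratio of the cut variance to the exact variance in each direction orthogonal to $\mu$. For a fixed cut, context therefore harms estimation by exactly the factor by which it helps prediction.

Given $\eta>0$, take $\delta$ small and then $d$ large. Cutting into pairs then has $\overline{\mathrm{df}}\le\eta D$. By Theorem 7, the best of any $e^{\eta D/2}$ weight penalties has $\overline{\mathrm{df}}\ge(1-\eta)D$.

The next theorem shows that the advantage over exact training also appears at finite sample sizes.

**Theorem 9 (Sample size vs. decomposition).** Consider the Gaussian chain with $|\mu|=1$, $n\ge1/\delta$, and $N=mn$ training tokens. There is an absolute constant $C$ such that:

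(a) With probability at least $1-C\delta N/d$, some $(w,J)$ makes every training tag sequence the unique highest-scoring sequence for its input. The exact likelihood then has no maximizer.

(b) For $s\in(0,1]$, with probability at least $1-Cd/(sN)$, complete decomposition has a minimizer, and $|\hat w-\mu|^2\le s$.

Exact training thus needs at least on the order of $d$ *tag changes*, while cut training needs only on the order of $d$ *tokens*. The remaining parameter $J$ can be estimated by counting tag changes.

**Proposition 10 (Gain vs. number of pieces).** On the chain with offsets, cut each sample into $\alpha\le n/2$ equal pieces, and let $\gamma=n|\mu|^2$. Then $\mathrm{df}=c_0+(d-1)\rho_\alpha$, with $c_0$ independent of $d$, and

$$\lim_{\delta\to0}\rho_\alpha=M(\gamma)\Big(\frac{\alpha}{M(\gamma/\alpha)}+\alpha(\alpha-1)\Big).$$

This limit equals 1 at $\alpha=1$. By (4), it is at most $4e^{-\gamma/4}$ at $\alpha=2$. At $\alpha=n/2$, it tends to infinity as $n$ grows with $\gamma$ fixed. Hence conditional independence cannot be dropped from Theorem 4. Also, an intermediate piece size, as recommended in [1], can be best even when every piece size gives a consistent estimator.

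## 4 Proofs

We need one Gaussian comparison inequality and two lemmas.

**Theorem 11 (Gordon [19], in the form given in [20]).** Let $\Xi\in\mathbb R^{N\times p}$, $G\in\mathbb R^p$ and $Z\in\mathbb R^N$ have independent standard normal entries. Let $f$ be continuous on a compact subset $S$ of the unit sphere of $\mathbb R^N$. Then

$$\mathbb P\Big(\min_{\lambda\in S}\{|\Xi^\top\lambda|+f(\lambda)\}<0\Big)\le2\,\mathbb P\Big(\min_{\lambda\in S}\{|G|+\langle Z,\lambda\rangle+f(\lambda)\}\le0\Big).$$

**Lemma 12 (Local expansion).** Draw $m$ samples from $P_{\theta_m}$, where $\theta_m\to\theta^*$. Let the one-sample loss $\ell(\vartheta)$ be a positive combination of CRF negative log-likelihoods, all correct at $\vartheta_m$, where $\vartheta_m\to\vartheta^*$. Suppose $H_0=\mathbb E\nabla^2\ell(\vartheta^*)\succ0$. Then, uniformly for bounded $u$,

$$\sum_i\big[\ell_i(\vartheta_m+u/\sqrt m)-\ell_i(\vartheta_m)\big]=-\langle u,Z_m\rangle+\tfrac12u^\top H_0u+o_P(1), \tag{5}$$

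$$2m\,\mathcal E_{\theta_m}(\theta_m+u/\sqrt m)\to u^\top\mathcal Iu . \tag{6}$$

Here $Z_m=-m^{-1/2}\sum_i\nabla\ell_i(\vartheta_m)\Rightarrow N(0,\mathrm{Cov}\,\nabla\ell(\vartheta^*))$. The minimizer satisfies $\sqrt m(\hat\vartheta-\vartheta_m)=H_0^{-1}Z_m+o_P(1)$.

*Proof.* The first three derivatives of each log-likelihood are bounded, uniformly in its parameter, by a polynomial in $\max_{v,c}|\phi_v(x_v,c)|$. Every moment of this maximum is bounded near $\theta^*$, and the moments of the derivatives are continuous in $(\theta,\vartheta)$. The scores have mean zero because the models are correct. Taylor's theorem, the law of large numbers and Lyapunov's central limit theorem give (5), (6) and the limit of $Z_m$. The last claim follows from (5) by convexity [21]. ∎

By (6), if $\sqrt m(\hat\theta-\theta_m)\Rightarrow N(0,\Sigma)$ along every such sequence, then

$$\mathrm{df}=\overline{\mathrm{df}}=\mathrm{tr}(\mathcal I\Sigma). \tag{7}$$

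For $\mathrm{df}$ alone, a fixed data distribution suffices, and it need not have the form (1).

**Lemma 13 (Admissible pieces).** Let $A$ be admissible.

(a) Under $P_\theta$, the CRF on $A$ is correct, with the same $w$ and with some $g_A\in\mathcal G_A$ continuous in $\theta$.

(b) The coordinates of $r_A$ are orthogonal to $\mathcal G_V$, and to those of $r_B$ for every connected $B$ disjoint from $A$.

*Proof.* Every clique lies in $A$, or in $C\cup\partial C$ for a single component $C$ of $V\setminus A$. Integrating $(x_C,y_C)$ out of (1) therefore leaves a positive function of $y_{\partial C}$, continuous in $\theta$. Its logarithm belongs to $\mathcal G_A$ because $\partial C$ is a clique. This proves (a).

By the same factorization, the law of $(x_C,y_C)$ given $(x_A,y_A)$ depends only on $y_{\partial C}$. So for any square-integrable function $U$ of $(x_C,y_{C\cup\partial C})$, we have $\mathbb E[U\mid x_A,y_A]\in\mathcal G_A$, and hence $\mathbb E[r_AU]=0$. This applies to $r_B$, since $B$ lies in one component. It also applies to the potential of any clique not contained in $A$. Potentials of cliques inside $A$ are orthogonal to $r_A$ by definition. ∎

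### 4.1 Proofs of the Main Results

**Proof of Theorem 4**

Put $H=\sum_A\pi_AI_A$ and $K=\mathbb E\,rr^\top$. We first show that

$$I_V\preceq K\preceq H. \tag{8}$$

For each realization of $\mathcal P$, Lemma 13(b) shows that $\sum_{A\in\mathcal P}r_A$ has covariance $\sum_{A\in\mathcal P}I_A$. Since $r$ is the average of these sums, Jensen's inequality gives $K\preceq H$, with equality for nonrandom $\mathcal P$.

Next, $\sum_A\pi_AT_A=T_V$ and $\mathcal N_A\subseteq\mathcal N_V$. So the coordinates of $r-r_V$ lie in $\mathcal N_V$, to which $r_V$ is orthogonal. Therefore

$$K=I_V+\mathbb E(r-r_V)(r-r_V)^\top. \tag{9}$$

This proves (8). In particular, $H\succ0$.

Write $r_A=T_A-\beta_A(y_A)-f_A(x_A)$ with $\beta_A\in\mathcal G_A^d$. Since $\mathbb E[r_A\mid x_A]=0$, we have $f_A=\mathbb E[T_A-\beta_A\mid x_A]$. Make the invertible linear substitution

$$g_A=\zeta_A-\langle w,\beta_A\rangle, \tag{10}$$

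which leaves $w$ unchanged. On piece $A$, the score for $w$ at the true parameter becomes $r_A$. The scores for $\zeta_A$ have the form $g-\mathbb E[g\mid x_A]$ and lie in $\mathcal N_A$.

The expected Hessian of a correct CRF is the covariance of its score, so on $A$ it equals $\mathrm{diag}(I_A,W_A)$ for some matrix $W_A$. We have $W_A\succ0$ because every tag configuration has positive conditional probability. Thus the expected Hessian of (2), per sample, is block diagonal with $w$-block $H$, and the score for $w$ is $r$. Lemmas 12 and 13(a) give, along every sequence $\theta_m\to\theta^*$,

$$\sqrt m(\hat w-w_m)\Rightarrow N(0,H^{-1}KH^{-1}). \tag{11}$$

Together with (8), this proves (3) and the equality for nonrandom $\mathcal P$.

For (a), fix $B\in\mathcal Q$. The argument for (9), with $B$ in place of $V$, gives $I_B\preceq\sum_{A\in\mathcal P,\,A\subseteq B}I_A$. Sum over $B$ and invert.

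For (b), note that $\mathbb E[r-r_V\mid x]=\mathbb E[r\mid x]$. The inequality then follows from (9), $K=H$ and Jensen's inequality, and it implies the "only if" direction. Conversely, suppose $\mathbb E[r\mid x]=0$. By Lemma 13(b), $r$ is also orthogonal to $\mathcal G_V$. It is then orthogonal to $\mathcal N_V$, so $r=r_V$. ∎

**Proof of Corollary 5**

Let $\mathcal S_A\subseteq\mathcal G_A$ be the space of shared-model potentials on a segment $A$. Define $\tilde{\mathcal N}_A$, $\tilde r_A$, $\tilde I_A$ and $\tilde\beta_A$ as before, using $\mathcal S_A$. By stationarity, the same parameters are correct on every segment, and $\tilde\beta_A$ depends only on the length of $A$.

The space $\mathcal S_A$ contains all functions of the first tag and, by telescoping, all functions of the last tag. The proof of Lemma 13(b) therefore shows that residuals of disjoint segments are orthogonal.

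Substitution (10) respects the sharing in both cases. In (b) there is only one length, and in (a) the two lengths use the freely varying functions $a$ and $a+b$. Parameters that do not affect the objective can be discarded. As in Theorem 4, we obtain $K\preceq H$ and $\Sigma_{\mathrm{cut}}\preceq H^{-1}$, where now $H=\sum_A\pi_A\tilde I_A\succeq\sum_A\pi_AI_A\succ0$. Also, $\Sigma_{\mathrm{exact}}=\tilde I_V^{-1}$.

(a) Let $p$ be the probability of keeping an edge, and index $\tilde\beta$ by length. Then

$$\sum_A\pi_A\tilde\beta_A=p\sum_t\tilde\beta_2(y_t,y_{t+1})+(1-2p)\sum_t\tilde\beta_1(y_t)+p\tilde\beta_1(y_1)+p\tilde\beta_1(y_n).$$

Its coordinates lie in $\mathcal S_V$. So (9) holds in the shared model, and $\tilde I_V\preceq H$.

(b) Let $\bar r=k^{-1}\sum_A\tilde r_A$, summed over all windows of length $k$. The windows split into $k$ families, each consisting of at most $n/k$ disjoint windows. Orthogonality and the triangle inequality give $\|\langle u,\bar r\rangle\|_2\le(u^\top Hu)^{1/2}$.

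Away from the ends, each vertex lies in $k$ windows and each edge in $k-1$. So each coordinate of $\bar r-T_V$ lies in $\tilde{\mathcal N_V}$, up to boundary terms whose $L^2$ norm is bounded independently of $n$. Hence

$$(u^\top\tilde I_Vu)^{1/2}\le(u^\top Hu)^{1/2}+O(|u|).$$

The claim follows because $H$ is $n/k$ times a fixed positive definite matrix. ∎

**Proof of Theorem 6**

(a) Use the coordinates (10) on $V$, in which $\mathcal I=\mathrm{diag}(I_V,W_V)$. Expansion (5) for the exact likelihood then has no cross term between $w$ and $\zeta$. Since $\sqrt m(\hat w-w_m)=O_P(1)$, convexity in $\zeta$ shows that the final fit satisfies

$$\sqrt m(\hat\zeta-\zeta_m)=W_V^{-1}Z_{m,\zeta}+o_P(1).$$

By (11) and the central limit theorem for the stacked scores, $(\hat w,\hat\zeta)$ is jointly asymptotically normal. Its covariance has diagonal blocks $\Sigma_{\mathcal P}$ and $W_V^{-1}$. Now (7) gives the formula, and (3) gives the inequality.

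(b) Fix $u$ and a piece $B$ of the given decomposition. Put

$$\Psi=\sum_{v\in B}\big(\langle u,\phi_v\rangle-\mathbb E[\langle u,\phi_v\rangle\mid y_v]\big),\qquad\sigma^2=\kappa\sum_{v\in B}u^\top I_{\{v\}}u .$$

The summands are independent and centered given the tags, so $\mathbb P(\Psi^2>t)\le2e^{-t/(2\sigma^2)}$. Since $\langle u,T_B\rangle-\Psi\in\mathcal G_B$, we have $u^\top I_Bu\le\mathbb E\,\mathrm{Var}(\Psi\mid x_B)$.

Let $y_B'$ be a second, conditionally independent draw from the posterior given $x_B$, and let $\Psi'=\Psi(x_B,y'_B)$. Each draw differs from the decoder's output with probability at most $\varepsilon$, so $\mathbb P(y_B\ne y_B')\le2\varepsilon$. By exchangeability,

$$u^\top I_Bu\le\tfrac12\mathbb E(\Psi-\Psi')^2\le2\,\mathbb E[\Psi^2\mathbf 1_{y_B\ne y_B'}]\le4\int_0^\infty\min\{\varepsilon,e^{-t/(2\sigma^2)}\}\,dt=8\sigma^2\varepsilon\ln(e/\varepsilon).$$

Summing over $B$ and using (8) gives

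$$I_V\preceq8\kappa\,\varepsilon\ln(e/\varepsilon)\sum_vI_{\{v\}}.$$

Complete decomposition has $\Sigma_{\mathcal P}^{-1}=\sum_vI_{\{v\}}$, so the claim follows from (a). ∎

**Proof of Theorem 7**

The main point is that, whatever the penalty, the minimizer asymptotically depends on the data only through the score of the exact likelihood. We then apply the standard Bayes argument for local minimax bounds [18].

*Step 1: localization.* Choose linear coordinates with $\mathcal I=\mathrm{Id}$. Fix $R,\tau>0$, and consider $\theta=\theta^*+h/\sqrt m$ with $|h|\le R$. Write the $j$th minimizer as $\hat\theta_j=\theta^*+\hat u_j/\sqrt m$. Then

$$\overline{\mathrm{df}}\ge\liminf_m\sup_{|h|\le R}\mathbb E_\theta\big[\min_j2m\mathcal E_\theta(\hat\theta_j)\wedge\tau\big].$$

Pass to a subsequence attaining this lower limit. Let $\mathbb B$ be the closed ball of radius $R+\sqrt\tau+1$. By (6) and the convexity of $\mathcal E_\theta$, a minimizer with $\hat u_j\notin\mathbb B$ has $2m\mathcal E_\theta\ge\tau$ for large $m$. Inside $\mathbb B$, we have $2m\mathcal E_\theta=|\hat u_j-h|^2+o(1)$.

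Apply (5) to the exact likelihood at $\theta^*$. Let $Z_m$ be its score term, and let $\epsilon_m$ be twice the supremum on $\mathbb B$ of the absolute remainder. The laws (1) form an exponential family, so the local alternatives are contiguous. The covariance of its sufficient statistic with the conditional score is $\mathcal I$. By Le Cam's third lemma [18], under $P_\theta$,

$$(Z_m,\epsilon_m)\Rightarrow(h+G,0),\qquad G\sim N(0,\mathrm{Id}_D).$$

*Step 2: reduction to functions of the score.* Put $\Phi_{mj}(u)=\frac12|u|^2+\Omega_{mj}(\theta^*+u/\sqrt m)$. A minimizer of finite objective value can lie in $\mathbb B$ only if $\inf_{\mathbb B}\Phi_{mj}$ is finite. In that case, subtract a constant to make the infimum zero. Otherwise, replace $\Phi_{mj}$ by zero. The functions

$$c_{mj}(z)=\sup_{u\in\mathbb B}\{\langle u,z\rangle-\Phi_{mj}(u)\}$$

are deterministic, convex, uniformly Lipschitz, and zero at the origin. Along a further subsequence, independent of $h$, they converge locally uniformly to convex functions $c_j$.

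If $\hat u_j\in\mathbb B$, it attains the supremum defining $c_{mj}(Z_m)$ up to $\epsilon_m$. Therefore

$$c_{mj}(z')\ge c_{mj}(Z_m)+\langle\hat u_j,z'-Z_m\rangle-\epsilon_m\quad\text{for all }z'. \tag{12}$$

Suppose $Z_m\to z$ and $\epsilon_m\to0$. Every limit point of vectors in $\mathbb B$ satisfying (12) is a subgradient of $c_j$ at $z$. For almost every $z$, it must equal $\nabla c_j(z)$. Skorokhod's representation and Fatou's lemma now give, for every $|h|\le R$,

$$\overline{\mathrm{df}}\ge\mathbb E\big[\min_j|\nabla c_j(h+G)-h|^2\wedge\tau\big]. \tag{13}$$

*Step 3: averaging.* Draw $h\sim N(0,s^2\mathrm{Id})$. Given $h+G$, the vector $h$ is Gaussian with covariance $\sigma^2\mathrm{Id}$, where $\sigma^2=s^2/(1+s^2)$.

A union of $L$ balls of radius $t$ has volume at most that of one ball of radius $L^{1/D}t$. Among sets of a given volume, a ball about the mean has the largest Gaussian measure. So the squared distance from $h$ to the nearest of $L$ points determined by $h+G$ stochastically dominates $\sigma^2L^{-2/D}|G|^2$. Averaging (13) gives

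$$\overline{\mathrm{df}}\ge\mathbb E\big[\sigma^2L^{-2/D}|G|^2\wedge\tau\big]-\tau\,\mathbb P(|h|>R).$$

Let $R\to\infty$, and then let $s,\tau\to\infty$. The second inequality of the theorem follows from $e^{-t}\ge1-t$. No step depends on which linear space contains $g$. ∎

**Proof of Theorem 8**

Rotate $\mu$ onto the first axis and write $x_v=(s_v,\xi_v)$. The noise $\xi$ is independent of $(s,y)$, and the true posteriors depend only on $s$. Let $\Gamma$ be the covariance matrix of $(\xi_{vj})_{v\le n}$. Here $\Gamma=\mathrm{Id}$, but we keep it general for Proposition 10.

The score for the weight of $\xi_{\cdot j}$ is $\sum_v\bar e_v\xi_{vj}$, where $\bar e_v=\sum_{A\ni v}\pi_Ae^A_v$. Changing the sign of $\xi_{\cdot j}$ preserves the law of the data. So the expected Hessian, the score covariance and $\mathcal I$ are all block diagonal. Each has one $2\times2$ block for $(w_1,J)$, which does not depend on $d$, and $d-1$ equal scalar blocks. The scalars are, respectively,

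$$h_{\mathcal P}=\sum_A\pi_A\sum_{u,v\in A}\Gamma_{uv}\mathbb E\,e_u^Ae_v^A,\qquad \omega_{\mathcal P}=\sum_{u,v}\Gamma_{uv}\mathbb E\,\bar e_u\bar e_v,\qquad h_V,$$

where $h_V$ is the uncut value of $h_{\mathcal P}$. The Hessian is positive definite because some piece contains an edge. Lemma 12 and (7) give

$$\mathrm{df}=c_0+(d-1)\rho,\qquad\rho=h_V\,\omega_{\mathcal P}/h_{\mathcal P}^2 . \tag{14}$$

On the Gaussian chain, all segment models remain correct for every $(w,J)$, so $\overline{\mathrm{df}}=\mathrm{df}$. Since $\Gamma=\mathrm{Id}$, we have $h_{\mathcal P}=n\,\mathrm{mmse}_{\mathcal P}$ and $h_V=n\,\mathrm{mmse}_V$. Jensen's inequality gives $\omega_{\mathcal P}\le h_{\mathcal P}$, with equality for nonrandom $\mathcal P$.

Now let $|\mu|=1$. Predict $y_v$ by the sign of $\sum_u s_u$ over a window of length $l=\lceil2\ln(1/\delta)\rceil$ containing $v$. This gives

$$\mathrm{mmse}_V\le4(l\delta+e^{-l/2})\le4(l+1)\delta.$$

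For the denominator, reveal the products $y_uy_v$ for $u\in A$, which can only reduce the error. They are independent of $y_v$, and they turn $x_A$ into $|A|$ independent observations of $y_v$. Hence $\mathrm{mmse}_{\mathcal P}\ge M(k)>0$. ∎

**Proof of Theorem 9**

(a) We describe a polyhedron of token scores that fit the training set. We then show that a Gaussian vector is close to it, and apply Theorem 11. Since $\delta N\ge1$, we may assume $d\ge4$.

*Step 1: the polyhedron.* Put $2J=1+\ln(1/\delta)$. A *run* is a maximal stretch of equal tags within a sample. For an interval $U$ inside a run, let $\mathrm{end}(U)\in\{0,1,2\}$ count the ends of the run that $U$ reaches. Write $q(U)=\sum_{t\in U}q_t$, and define

$$\mathcal K=\{q\in\mathbb R^N:\ q(U)\ge1+2J(\mathrm{end}(U)-1)\text{ for all such }U\}.$$

Suppose the vector $q_t=y_t\langle w,x_t\rangle$ lies in $\mathcal K$. Flipping the tags on a nonempty set $F$ lowers the score by twice

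$$q(F)+J\sum_{\text{edges with exactly one end in }F}y_ty_{t+1}. \tag{15}$$

Split $F$ into maximal intervals $U$ within runs. An end of $U$ that is not an end of its run contributes $J$ to the second term. Any other end contributes at least $-J$. So (15) is at least $\sum_U[q(U)+2J-2J\,\mathrm{end}(U)]\ge1$, and the training tags are the unique maximizers. Along the ray through $(w,J)$, the likelihood then tends to 1, a value that it never attains.

*Step 2: the distance.* Let $X_t$ be i.i.d. $N(1,2)$, independent of the tags. We claim that

$$\mathbb E\,\mathrm{dist}(X,\mathcal K)^2\le C\delta N. \tag{16}$$

Let $\Delta_t^+$ be the maximum of 0 and $-X(U)$ over intervals $U$ starting at $t$. Define $\Delta_t^-$ in the same way for intervals ending at $t$. Since $\mathbb Ee^{-X_t}=1$, the martingale maximal inequality gives $\mathbb P(\Delta_t^\pm>z)\le e^{-z}$. The expected number of runs is at most $m+\delta N\le2\delta N$. We move $X$ into $\mathcal K$ by three nonnegative corrections.

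- For $\mathrm{end}(U)=0$, add $(\Delta_t^++1-2J)_+$ at every position $t$. Each term has second moment at most $2e^{1-2J}=2\delta$.
- For $\mathrm{end}(U)=1$, add $1+\Delta_t^+$ at the first position of each run, and $1+\Delta_t^-$ at the last. Each term has bounded second moment.
- For $\mathrm{end}(U)=2$, add $(1+2J-X(U))_+$ at the first position of the run $U$. Its second moment is at most $CJ^2$. It is at most 8 if $|U|\ge8J$, because $z_+^2\le8e^{z/2}$ and $\mathbb Ee^{-X(U)/2}=e^{-|U|/4}$.

It remains to account for runs shorter than $8J$. If $n\le8J$, then $1/\delta\le8J$, so $J$ is bounded by an absolute constant and each run costs $O(1)$. Otherwise, a short run either ends with a tag change within $8J$ steps, or begins with one in the last $8J$ steps of a sample. The expected number of short runs is then at most $8J\delta(2\delta N+m)\le24J\delta^2N$. Since $J^3\delta$ is bounded, (16) follows.

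*Step 3: the comparison.* Use the coordinates $x_t=(s_t,\xi_t)$ of the previous proof. Put $a_t=y_ts_t$, and let $\Xi$ have rows $y_t\xi_t$. The $a_t$ are i.i.d. $N(1,1)$, the matrix $\Xi$ is standard Gaussian, and $a$, $\Xi$ and the tags are independent. The weight $w=(1,u)$ gives $q=a+\Xi u$.

Let $\psi(\lambda)=\inf_{q\in\mathcal K}\langle\lambda,q\rangle$, and let $S$ be the set of unit vectors at which $\psi$ is finite. Since $\mathcal K$ is a nonempty polyhedron, $S$ is compact and $\psi$ is continuous on it. If no $|u|\le1$ puts $q$ in $\mathcal K$, strict separation gives a $\lambda\in S$ with

$$|\Xi^\top\lambda|+\langle\lambda,a\rangle-\psi(\lambda)<0.$$

Apply Theorem 11 conditionally on $a$ and the tags, noting that $\langle\lambda,a+Z\rangle-\psi(\lambda)\ge-\mathrm{dist}(a+Z,\mathcal K)$. The vector $a+Z$ has the law of $X$, and $G\in\mathbb R^{d-1}$. By Markov's inequality and (16), the failure probability is at most

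$$2\,\mathbb P\big(|G|\le\mathrm{dist}(X,\mathcal K)\big)\le2C\delta N\,\mathbb E|G|^{-2}=\frac{2C\delta N}{d-3}.$$

(b) The vectors $z_t=y_tx_t$ are i.i.d. $N(\mu,\mathrm{Id})$, whatever $\delta$ is. The normalized objective is $N^{-1}\sum_t\ln(1+e^{-2\langle w,z_t\rangle})$. Its gradient at $\mu$ has mean zero and mean squared norm at most $4(d+1)/N$. Its Hessian in a unit direction $u$ is

$$N^{-1}\sum_t\mathrm{sech}^2(\langle w,z_t\rangle)\,\langle u,z_t\rangle^2.$$

For $|w|\le2$, the event $\{|\langle u,z\rangle|\ge\frac12,\ |\langle w,z\rangle|\le8\}$ has probability at least $\frac12$. These events form a class of VC dimension $O(d)$. By the VC inequality, all their empirical frequencies are at least $\frac14$, except with probability $Cd/N$.

When this holds, the objective is $c$-strongly convex on $|w|\le2$, for an absolute $c>0$. If the gradient at $\mu$ has norm below $c\sqrt s/2$, the objective on the sphere $|w-\mu|=\sqrt s$ exceeds its value at $\mu$. By convexity, the minimizer then exists and lies inside that sphere. Markov's inequality for the gradient completes the proof. ∎

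**Proof of Proposition 10**

Formula (14) applies with $\Gamma_{uv}=1$ for all $u,v$. Put $k=n/\alpha$ and $M_\alpha=M(\gamma/\alpha)$. As $\delta\to0$, all tags in a sample equal one uniform sign $y$ with probability tending to 1. By bounded convergence, we may then replace $e_v^A$ by

$$e^A=y-\tanh\Big(|\mu|\sum_{v\in A}s_v\Big).$$

We have $\mathbb E[ye^A]=\mathbb E(e^A)^2=M_\alpha$, so by symmetry $\mathbb E[e^A\mid y]=yM_\alpha$. The residuals of distinct pieces are independent given $y$, so $\mathbb E\,e^Ae^B=M_\alpha^2$. Therefore

$$h_V\to n^2M(\gamma),\qquad h_{\mathcal P}\to\alpha k^2M_\alpha,\qquad\omega_{\mathcal P}\to k^2\big(\alpha M_\alpha+\alpha(\alpha-1)M_\alpha^2\big).$$

Substituting into (14) gives the result. ∎

## 5 Conclusions

On hidden Markov fields, cut training dominates exact conditional likelihood even though the CRF is correct. The gain is large when context is useful, and weight penalties cannot reproduce it locally uniformly. On Gaussian chains, it equals a ratio of Bayes errors, and it comes with a separation of order $1/\delta$ in sample size.

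Our risk results concern log loss and are asymptotic in $m$. Dominance is proved for admissible pieces, vertex features and conditionally independent observations. The overlapping windows and edge features used in the experiments of [1] fall outside these assumptions, and Proposition 10 shows that the piece size must be tuned when conditional independence fails. Finding the best piece size under general dependence remains open.
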